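# Polynomial Hardness of Bounded Length Disjoint Paths in Undirected Graphs at Every Constant Stretch

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bounded length edge-disjoint paths problem, we must connect as many source-sink pairs as possible by edge-disjoint paths of length at most $L$. On undirected graphs with $m$ edges, the problem is known to be hard to approximate within a polynomial factor, but the proof needs the length bound to be enforced exactly. We show that polynomial hardness persists when the algorithm may exceed the bound by any constant factor $\beta$. For an absolute constant $c>0$, it is NP-hard to distinguish instances in which all pairs can be routed within length $L$ from instances in which at most an $m^{-c/\beta^2}$ fraction can be routed within length $\beta L$. This holds for unit lengths and maximum degree three. We also show that, for unit lengths and every constant $\beta$, the greedy ratio $L+1$ is optimal as a function of $L$ up to an $O(\log^2 L)$ factor unless NP = ZPP. This holds even when $L$ is at least a fixed small power of $m$.

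**Keywords:** bicriteria approximation, bounded length edge-disjoint paths, expander walks, girth, hardness of approximation, network routing, vertex-disjoint paths.

## 1 Introduction

An instance of the *edge-disjoint paths* problem (EDP) consists of a graph with $m$ edges and $k$ source-sink pairs. The task is to connect as many pairs as possible by paths that share no edge. In the *bounded length* version (BLEDP), every path must also have length at most a given bound $L$. Unless stated otherwise, graphs are undirected, edges have unit length, and logarithms are to base 2.

**Relaxing the Length Bound:** Guruswami, Khanna, Rajaraman, Shepherd and Yannakakis [13] call an algorithm an *$(\alpha,\beta)$-approximation* if it connects at least $\alpha\cdot\mathrm{OPT}$ pairs by edge-disjoint paths of length at most $\beta L$. Here OPT is the optimum for the bound $L$. We call $\beta$ the *stretch*.

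Stretch can help a great deal. Suppose all pairs have the same source and the same sink. The directed problem is then hard to approximate within $m^{1/2-\epsilon}$ at stretch 1, yet minimum-cost flow gives a constant fraction of the optimum at every constant stretch $\beta>1$ [13]. This paper asks whether stretch also removes the polynomial hardness of undirected BLEDP with many pairs. We show that no constant stretch does.

### 1.1 Overview of Our Results

**Earlier Work:** At stretch 1, BLEDP has an $O(\sqrt m)$-approximation, and it is hard to approximate within $m^{1/2-\epsilon}$ unless NP = ZPP [13]. Related bounds for disjoint shortest paths appear in [6]. The reduction in [13] sets $L$ to the length of a unique shortest path for each pair, so it says nothing once a constant fraction of extra length is allowed. The polynomial lower bounds of Shepherd and Vetta [16] for undirected routing use unequal demands or priorities, which bar certain paths from certain edges.

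For constant $\beta>1$, the strongest lower bounds we know of are inherited from EDP by taking $L=m$. They are due to Chuzhoy, Kim and Nimavat [9]. The bound is $2^{\Omega(\log^{1-\epsilon}m)}$ if NP has no randomized quasi-polynomial algorithms, and $m^{\Omega(1/(\log\log m)^2)}$ if NP has no randomized subexponential algorithms. Neither is polynomial.

**Hardness in Terms of $m$:** Our main result gives a polynomial gap under the assumption P $\ne$ NP.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $\beta\ge1$ be a constant, or more generally a polynomial-time computable function of $m$ with $1\le\beta\le\sqrt{c\log m}$. Given an undirected BLEDP instance with $m$ edges, unit lengths and maximum degree three, it is NP-hard to distinguish between these two cases:*

1. *All pairs can be connected by vertex-disjoint paths of length at most $L$.*
2. *At most an $m^{-c/\beta^2}$ fraction of the pairs can be connected by edge-disjoint paths of length at most $\beta L$.*

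**Hardness in Terms of $L$:** With unit lengths, every maximal solution is within a factor $L+1$ of the optimum. Indeed, each of its paths shares an edge or a pair with at most $L+1$ optimal paths. Our second result shows that constant stretch barely improves this guarantee.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Fix $\beta\ge1$. Consider undirected unit-length instances of maximum degree three with $L\ge m^{c/\beta^2}$, in which all $k$ pairs can be connected by vertex-disjoint paths of length at most $L$. Unless NP = ZPP, no polynomial-time algorithm connects more than*
$$C\beta\,\frac{\log^2L}{L}\,k$$
*pairs by edge-disjoint paths of length at most $\beta L$ on every such instance.*

**Techniques:** Each source-sink pair corresponds to a walk in a constant-degree expander whose vertices are copies of the constraints of a PCP. At each vertex of its walk, a path must choose a *wire*, which represents a way to satisfy that constraint. Many paths share each wire. Inconsistent wires cross inside a planar graph of maximum degree three, so one path going straight along a wire blocks the other wire completely.

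A path can therefore conflict with polynomially many others, although the network of wires has constant degree. Constant degree lets us eliminate all cycles of logarithmic length, apart from those formed by the alternatives at one constraint. This forces even a stretched path to follow its walk. The path can still evade a crossing by a detour to a nonplanar part of the network, but we show that each evasion needs a separate long detour. It follows that most routed walks stay largely inside one small set of vertices, and an expander has very few such walks.

Several ingredients come from earlier work.

- The planar obstruction is that of Garg, Vazirani and Yannakakis [12]. It was used for hardness in [13], and with wide bundles of paths in [8, 9].
- Forcing routes by eliminating short cycles is the method of [4, 3], where it gives polylogarithmic gaps.
- Amplification by expander walks follows [1, 2], and the sampling in Theorem 2 follows [7].
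- The edge exchanges in Lemma 3.1 are in the style of Erdős and Sachs [10].

REMARK: The constant $c$ is very small, and the exponent in Theorem 1 tends to zero as $\beta$ grows. We do not prove polynomial hardness for undirected EDP without a length bound.

### 1.2 Organization

Section 2 collects the facts we need about constraint systems and expanders. Section 3 constructs the network and proves completeness. Section 4 analyzes paths of bounded stretch and proves the two theorems.

## 2 Constraint Systems and Expanders

**Constraint Systems:** A *$q$-bounded system* has $h$ constraints, each with between 1 and $q$ *options*. Some pairs of options from different constraints *conflict*, and each option conflicts with at most $q$ others. A *consistent selection* chooses at most one option from each constraint, with no two chosen options in conflict.

The system is *satisfiable* if it has a consistent selection of size $h$. It is *far from satisfiable* if every consistent selection has size at most $h/100$.

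**Fact 2.1** ([5, 15, 11]) *For some constant $q\ge2$, it is NP-hard to distinguish satisfiable $q$-bounded systems from those that are far from satisfiable.*

This is the hardness of LABEL COVER with perfect completeness, soundness $1/100$, constant alphabet and constant degree. The constraints are the edges, and the options are the accepted pairs of labels. Two options conflict if they give different labels to a common vertex.

**Expanders:** Fix $q$ as in Fact 2.1 and put $\lambda=1/(100q)$. Fix an integer $D\ge4/\lambda^2$ such that $D-1$ is a prime congruent to 1 modulo 4. All three numbers are absolute constants. We write $J$ for the square matrix whose entries are all equal and whose rows sum to 1, and $\|\cdot\|$ for the spectral norm.

**Fact 2.2** ([14]) *For every sufficiently large $x$, one can construct in time polynomial in $x$ a $D$-regular bipartite graph $X_n$ with $n$ vertices on each side, where $x\le n\le1.01x$. Its girth is at least $\frac23\log_Dn$. Its biadjacency matrix divided by $D$ is a matrix $A$ with $\|A-J\|\le\lambda$.*

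To obtain this, take the Ramanujan graph of [14] for a prime $p\equiv1\pmod 4$, or its bipartite double cover if it is not bipartite. Each side then has $p(p^2-1)/2$ vertices. The prime number theorem for progressions supplies a suitable $p$.

The next two estimates are standard.

**Proposition 2.1** *If $U$ and $U'$ lie on opposite sides of $X_n$ and each has at least $2\lambda n$ vertices, then at least $8n$ edges join them.*

**Proof:** Let $\sigma=\sqrt{|U||U'|}/n$, so that $\sigma\ge2\lambda$. The spectral bound gives at least $Dn(\sigma^2-\lambda\sigma)\ge2Dn\lambda^2\ge8n$ edges. ∎

Call a sequence $x_1,\dots,x_d$ *concentrated on $S$* if at most $d/5$ of its terms lie outside $S$.

**Proposition 2.2** *Let $A$ be a doubly stochastic $N\times N$ matrix with $N\ge100$ and $\|A-J\|\le1/100$. Let $S$ be a set of $\lceil N/10\rceil$ indices. A random walk $x_1,\dots,x_d$ with uniform start and transition matrix $A$ is concentrated on $S$ with probability at most $3^{-d}$.*

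**Proof:** Let $\Pi$ be the diagonal matrix with entries 1 on $S$ and $1/10$ elsewhere. Let $e$ be the unit vector with equal positive entries. Then $\|\Pi^{1/2}e\|^2\le0.2$. Since $J=ee^T$, we get $\|\Pi^{1/2}A\Pi^{1/2}\|\le0.21$. Hence
$$\mathbf E\Big[\prod_{i=1}^d\Pi_{x_ix_i}\Big]=e^T\Pi(A\Pi)^{d-1}e\le0.21^d .$$
For a concentrated walk the product is at least $10^{-d/5}$. The claim follows from Markov's inequality, since $10^{1/5}\cdot0.21<1/3$. ∎

## 3 The Network

The construction takes a $q$-bounded system with $h$ constraints, a stretch $\beta\ge1$ and an integer $d\ge2$. Set
$$M=\lceil150q\beta\rceil,\qquad R=qMD,\qquad g=\lceil12\beta Rd\rceil .$$
Thus $R=O(\beta)$ and $g=O(\beta^2d)$. By Fact 2.2, choose graphs $X_n$ and $X_N$ with
$$(D+1)^{10g}\le n\le2^{O(g)},\qquad hn\le N\le1.01\,hn .$$

### 3.1 The Skeleton

**Stations:** Create $n$ *stations* for each constraint, and $N-hn$ further *spare* stations. A station $x$ has an *entrance* $u_x$ and an *exit* $v_x$. Entrances and exits are called *hubs*.

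The two hubs of a station are joined by internally disjoint paths called *wires*, one for each option of its constraint. A spare station has a single wire. Every wire has $qM$ inner nodes, called *sites*. For each option $o$ and each option $o'$ that conflicts with it, we reserve for $o'$ a separate set of $M$ sites on each of the $n$ wires of $o$.

**The Frame:** We connect the stations through copies of the expanders. Each side of a copy is attached to the stations by a perfect matching, whose edges we call *ties*.

- Take one copy of $X_N$. Tie its left side to the $N$ exits and its right side to the $N$ entrances.
- For each conflicting pair $\{o,o'\}$ and each $j\le M$, take a copy of $X_n$. Tie one side to the $j$th sites reserved for $o'$ on the wires of $o$. Tie the other side to the $j$th sites reserved for $o$ on the wires of $o'$.

The resulting graph is the *frame*. It has maximum degree $D+1$.

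**The Skeleton:** The *skeleton* $\Sigma$ is built from the stations, using the frame as a guide.

- Replace each site by $D$ consecutive nodes, called *slots*. Every wire now has $R$ slots.
- For each edge of the copy of $X_N$, with ends tied to $v_x$ and $u_y$, add an edge $v_xu_y$. This is a *connector from $x$ to $y$*.
- For each edge of a copy of $X_n$, take one slot from each of the two sites tied to its ends, and identify these two slots. No slot is used twice. The merged slot is a *crossing* of the two wires.

Wires that cross belong to different stations. Every edge of $\Sigma$ is either a connector or an edge of exactly one wire.

**Lemma 3.1** *The ties can be chosen, in time polynomial in the size of the frame, so that every cycle of $\Sigma$ with at most $g$ edges consists of two wires of one station.*

**Proof:** We first arrange that no tie lies on a cycle of the frame with at most $6g$ edges. Start with arbitrary matchings. Let $\ell$ be the least length of a cycle containing a tie, and suppose $\ell\le6g$. Let $ap$ be a tie on a cycle of length $\ell$, with $a$ in a station.

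Fewer than $n$ nodes lie within distance $6g$ of $\{a,p\}$. So the same matching has a tie $a'p'$, with $a'$ in a station, at distance greater than $6g$ from $\{a,p\}$. Replace these two ties by $ap'$ and $a'p$.

Consider a cycle that uses a new tie, and delete the new ties from it. If a remaining path joins $\{a,p\}$ to $\{a',p'\}$, the cycle has more than $6g$ edges. Otherwise what remains is an $a$–$p$ path and an $a'$–$p'$ path. Each of these formed a cycle with an old tie, so each has at least $\ell-1$ edges. The new cycle then has at least $2\ell$ edges.

Thus the exchange creates no cycle of length at most $\ell$, and it reduces the number of ties on cycles of length $\ell$. After polynomially many exchanges, no tie lies on a cycle with at most $6g$ edges. The expanders have girth greater than $6g$. Hence every cycle of the frame with at most $6g$ edges now lies inside a station.

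Now take a cycle of $\Sigma$ with at most $g$ edges. Map it to a closed walk in the frame by sending slots to their sites. Each connector, and each change of wire at a crossing, becomes a path consisting of a tie, an expander edge and a tie. The walk has at most $6g$ edges and uses no expander edge twice.

If the walk used an expander edge, it would contain a cycle through that edge, which is impossible. So the cycle of $\Sigma$ has no connector and changes wires only at hubs. It therefore consists of two wires of one station. ∎

We fix such a choice of ties. In particular, every cycle of $\Sigma$ that contains a connector, or that contains no hub, has more than $g$ edges.

An *itinerary* is a sequence of stations $x_1,\dots,x_d$ with a connector from each to the next. There are $ND^{d-1}$ itineraries. A uniformly random itinerary is a random walk to which Proposition 2.2 applies.

Choosing one wire in each station of an itinerary gives a walk in $\Sigma$ from $u_{x_1}$ to $v_{x_d}$, which we call a *route*. It has fewer than $(R+2)d\le g/2$ edges. Every route is a path: a repeated node would give a cycle containing a connector, contrary to Lemma 3.1. In particular, the stations of an itinerary are distinct.

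### 3.2 The BLEDP Instance

Let $\mathcal I$ be a multiset of itineraries in which every station occurs at most $W$ times, where $W\le D^{2d}$. We build a graph $G$ with one source-sink pair for each member of $\mathcal I$.

**Lanes:** Each edge of $\Sigma$ becomes $W$ disjoint paths, called *lanes* and numbered from 1 to $W$. Put $B=(D+q+2)W$. The lanes of the first and last edge of a wire are *long*, and have length $RB$. All other lanes have length $B$.

**Boxes:** Each slot becomes a *box*. It has vertices $a_{ij}$ and $b_{ij}$ for $1\le i,j\le W$, and is the union of the paths
$$\text{row } i:\ \ a_{i1}b_{i1}a_{i2}b_{i2}\cdots a_{iW}b_{iW},\qquad\text{column } j:\ \ a_{1j}b_{1j}a_{2j}b_{2j}\cdots a_{Wj}b_{Wj}.$$
Row $i$ joins the incoming and outgoing lanes numbered $i$ of one wire through the slot. At a crossing, the columns do the same for the other wire.

A box is a square grid in which every grid point has been split into an edge. It can therefore be drawn in a square without edge crossings, so that one wire attaches on the left and right and the other attaches on the bottom and top.

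**Switches:** Each hub becomes a *switch*. Direct the wires from entrance to exit, and the connectors from exit to entrance. The *inputs* of a switch are its incoming lanes, and its *outputs* are its outgoing lanes. Each member $x_1,\dots,x_d$ of $\mathcal I$ also gets a private input at $u_{x_1}$ and a private output at $v_{x_d}$.

For each input, the switch has a path consisting of an initial vertex followed by one vertex for each output. Each output has a similar path, with one vertex for each input. For every input and output, we add an edge between the two vertices that correspond to each other. Lanes attach at the initial vertices. The initial vertices of the private input and output of an itinerary are its source and sink.

Any matching between inputs and outputs can be realized inside a switch by vertex-disjoint paths of length at most $B$.

The graph $G$ is undirected and has maximum degree three. We set
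$$L=6RBd .$$
The number of edges is $O(NRW^2)$. Hence, for an absolute integer constant $C_0$,
$$|E(G)|\le h\cdot2^{C_0\beta^2d}.\tag{1}$$
The construction takes time polynomial in this bound.

**Lemma 3.2** *If the system is satisfiable, then all pairs can be connected by vertex-disjoint paths of length at most $L$.*

**Proof:** Fix a consistent selection of size $h$. In each station use the wire of the selected option, or the only wire if the station is spare. No two of these wires cross.

Send each pair along the resulting route. At most $W$ pairs use any wire or connector, so we can give them distinct lane numbers there. On a wire, a pair keeps its number through all the boxes. The switches join these pieces disjointly.

For each station, a path uses two switches, $R$ boxes, two long lanes and at most $R$ other lanes, counting the next connector. These have total length at most $(4R+2)B\le6RB$. ∎

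**Remark:** If we choose an arbitrary wire in each station, the same routing uses each vertex at most twice. So every instance we construct can be routed completely, within length $L$, with congestion two.

## 4 Hardness of $(\alpha,\beta)$-Approximating BLEDP

### 4.1 Paths of Bounded Stretch

Call a path of $G$ *admissible* if it joins a source to its sink and has length at most $\beta L$. Such a path traverses completely every lane that it enters, so it projects to a walk in $\Sigma$. The *trace* of the path, or of a subpath, is the subgraph of $\Sigma$ used by the projected walk.

Every lane has length at least $B$. So the trace of an admissible path has at most $\beta L/B\le g/2$ edges.

**Claim 1** *Let $P$ be an admissible path with itinerary $x_1,\dots,x_d$. Then $P$ has edge-disjoint subpaths $P_1,\dots,P_d$ such that $P_i$ goes from the switch of $u_{x_i}$ to the switch of $v_{x_i}$ and meets neither switch in between. The trace of $P_i$ contains exactly one wire of $x_i$.*

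**Proof:** Let $U$ be the union of the trace of $P$ and a route for its itinerary. It has at most $g$ edges, so by Lemma 3.1 each connector of the route is a bridge of $U$.

For $i>1$, the connector from $x_{i-1}$ to $x_i$ therefore separates $u_{x_1}$ from both $u_{x_i}$ and $v_{x_i}$. Hence the first visits of $P$ to the switches of
$$u_{x_1},v_{x_1},u_{x_2},v_{x_2},\dots,u_{x_d},v_{x_d}$$
occur in this order. Let $P_i$ end at the first visit to the switch of $v_{x_i}$, and start at the last earlier visit to the switch of $u_{x_i}$. These subpaths are edge-disjoint.

The trace of $P_i$ contains a path $Q$ from $u_{x_i}$ to $v_{x_i}$. Suppose that $Q$ has an edge $f$ outside station $x_i$. Then the union of $Q$ and any wire of $x_i$ contains a cycle through $f$ with at most $g$ edges. By Lemma 3.1, this cycle consists of two wires of another station. It is then contained in the path $Q$, which is impossible.

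So $Q$ is a wire of $x_i$. It is the only one in the trace, because the trace has just one edge at $u_{x_i}$. ∎

We say that $P$ *selects* this wire.

A *run* of $P$ is a subpath whose ends lie in switches and whose interior meets a box but no switch. A run begins and ends with two different long lanes, and distinct runs are edge-disjoint. Hence an admissible path has at most
$$\frac{\beta L}{2RB}=3\beta d\tag{2}$$
runs.

By Lemma 3.1, deleting the hubs from the trace of a run leaves a tree. The *spine* of the run consists of its first skeleton edge, the path in this tree from its first slot to its last slot, and its last skeleton edge. A run goes *straight through the crossing $z$ along the wire $w$* if its spine contains both edges of $w$ at $z$.

**Claim 2** *Let the wires $w$ and $w'$ cross at $z$. Take two runs of admissible paths, one going straight through $z$ along $w$ and the other along $w'$. Then the two runs share an edge of $G$.*

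**Proof:** The two traces together have at most $g$ edges. Deleting the hubs from their union leaves a connected graph, which is a tree by Lemma 3.1.

Take a square for the box at each node of this tree, and a strip for the lanes of each of its edges. Add a strip for the first and last edge of each run, leaving the end at the switch free. Glue each strip to its squares so that the lane numbers agree. The pieces are glued in the pattern of a tree, so they form a disc. The boxes and lanes are drawn in this disc without edge crossings.

The four ends of the runs lie on the boundary of the disc. They lie in the four different branches attached to the square of $z$. Around that square, the branches of $w$ and $w'$ alternate. The ends of the two runs therefore alternate on the boundary, and by the Jordan curve theorem the runs have a common interior vertex. That vertex has degree at most three, so the runs share an edge. ∎

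Suppose that $P$ selects $w$ at station $x_i$, and let $z$ be a crossing on $w$. We say that $P$ *yields at $z$ on $w$* if no run of $P_i$ goes straight through $z$ along $w$.

The next claim is the key point. Its bound does not depend on how many crossings a wire has.

**Claim 3** *An admissible path yields at most $3\beta d$ times.*

**Proof:** Fix $i$. Let $w$ be the wire selected at $x_i$, and let $T$ be the trace of $P_i$. Suppose that $P$ yields at $z$ on $w$. Let $e$ be the edge of $w$ that arrives at $z$ from the side of the entrance.

By Lemma 3.1, a cycle of $T$ through $e$ would consist of two wires of $x_i$. Since $T$ contains only one such wire, $e$ is a bridge of $T$. It separates $u_{x_i}$ from $v_{x_i}$.

The path $P_i$ moves from one switch to another only by runs and by lanes of connectors. The two ends of a connector of $T$ lie on the same side of $e$. So some run of $P_i$ starts at a hub on the side of $u_{x_i}$ and ends at a hub on the other side. Its spine is a path that traverses $e$ towards $z$. Because $P$ yields at $z$, the spine leaves $z$ by an edge that is not on $w$. Charge the yield to this run.

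After leaving $w$ in this way, the spine cannot visit another slot of $w$. If it did, the spine and $w$ would form a cycle in $T$ with no hub, contrary to Lemma 3.1. So each run is charged at most once, and the claim follows from (2). ∎

### 4.2 Soundness

Throughout this subsection the system is far from satisfiable.

**Lemma 4.1** *Choose one wire from each of at least $N/10$ stations. Then there are at least $MN/5$ crossings between chosen wires.*

**Proof:** At least $0.09hn$ chosen wires belong to stations that are not spare. Call an option *popular* if at least $2\lambda n=n/(50q)$ of its wires are chosen. The other options account for at most $0.02hn$ chosen wires. Each constraint accounts for at most $n$. So at least $0.07h$ constraints have a popular option.

Pick one popular option from each such constraint, and take a maximal matching of conflicting pairs among the picked options. The unmatched options form a consistent selection, so there are at most $0.01h$ of them. The matching therefore has at least $0.03h$ pairs.

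Each pair has its own $M$ copies of $X_n$. By Proposition 2.1, each copy gives at least $8n$ crossings between chosen wires, however the ties were chosen. The total is at least $0.24Mhn\ge MN/5$. ∎

**Lemma 4.2** *Let $\mathcal P$ be a set of edge-disjoint admissible paths for distinct pairs. There is a set $S$ of $\lceil N/10\rceil$ stations such that at least half of the paths in $\mathcal P$ have itineraries concentrated on $S$.*

**Proof:** Let $a(w)$ be the number of paths in $\mathcal P$ that select the wire $w$. Consider a crossing $z$ of $w$ and $w'$. By Claim 2, either all paths selecting $w$ yield at $z$ on $w$, or all paths selecting $w'$ yield at $z$ on $w'$. Summing over crossings and using Claim 3 gives
$$\sum_{\text{crossings }(w,w')}\min\{a(w),a(w')\}\le3\beta d\,|\mathcal P| .\tag{3}$$

Let $b(x)$ be the number of paths in $\mathcal P$ whose itinerary contains $x$. Let $S$ consist of the $\lceil N/10\rceil$ stations with the largest values of $b$, and let $\tau$ be the smallest of these values.

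Each station of $S$ has a wire $w$ with $a(w)\ge\tau/q$. Applying Lemma 4.1 to these wires and using (3), we get
$$\frac{MN}{5}\cdot\frac{\tau}{q}\le3\beta d\,|\mathcal P| .$$
Since $M\ge150q\beta$, it follows that
$$\sum_{x\notin S}b(x)\le N\tau\le\frac{d\,|\mathcal P|}{10}.$$
So the itineraries of the paths in $\mathcal P$ have, on average, at most $d/10$ stations outside $S$. At least half of them have at most $d/5$. ∎

### 4.3 Proofs of the Theorems

Put $c=1/(2C_0+2)$, where $C_0$ is the constant in (1). Both reductions start from Fact 2.1, and we may assume that $h$ is large.

**Proof of Theorem 1:** Set $m=h^{C_0+1}$, $\beta=\beta(m)$ and $d=\lfloor(\log h)/\beta^2\rfloor$. The assumption on $\beta$ says that $\beta^2\le\frac12\log h$. Hence $d\ge2$ and $d\ge(\log h)/(2\beta^2)$.

Let $\mathcal I$ be the set of all $k=ND^{d-1}$ itineraries. Each station occurs in at most $W=dD^{d-1}$ of them. By (1), the graph $G$ has at most $m$ edges and is constructed in polynomial time. Add isolated edges until it has exactly $m$.

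If the system is satisfiable, Lemma 3.2 routes all pairs. If it is far from satisfiable, Lemma 4.2 and Proposition 2.2 bound the number of pairs that can be connected by edge-disjoint admissible paths by
$$2\cdot3^{-d}k\le2^{-d}k\le h^{-1/(2\beta^2)}k=m^{-c/\beta^2}k .$$
∎

**Corollary 4.1** *Fix $\beta\ge1$. Unless P = NP, undirected BLEDP has no polynomial-time $(\alpha,\beta)$-approximation with $\alpha>m^{-c/\beta^2}$. If only the average length of the returned paths must be at most $\beta L$, the same holds with $\alpha>2m^{-c/(4\beta^2)}$. Both statements also hold for vertex-disjoint paths.*

**Proof:** The first statement is immediate from Theorem 1. If the average length is at most $\beta L$, then at least half of the paths have length at most $2\beta L$, and we apply Theorem 1 with stretch $2\beta$. The vertex-disjoint versions follow because case 1 of the theorem provides vertex-disjoint paths, while case 2 bounds all edge-disjoint solutions. ∎

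For Theorem 2 we keep only a sample of the itineraries. This shrinks the width $W$, and with it $L$, until it nearly equals the gap.

**Proof of Theorem 2:** Set $d=\lceil\log h\rceil$ and $W=6d\,3^d$. Let $\mathcal I$ consist of $k=3^dN$ independent, uniformly random itineraries. We use the following form of the Chernoff bound: a sum of independent indicators with mean at most $\mu$ reaches $6\mu$ with probability at most $2^{-6\mu}$.

Each station occurs in $d\,3^d$ sampled itineraries in expectation, and $N\le2^{O(\beta^2d)}$. So with probability $1-o(1)$, no station occurs more than $W$ times. If this test fails, we declare the system satisfiable. Otherwise we construct $G$. Its length bound satisfies
$$2^d\le L=O(\beta d^2\,3^d).$$
By (1), it has $m\le2^{(C_0+1)\beta^2d}$ edges. Hence $L\ge m^{c/\beta^2}$, and the reduction takes polynomial time.

If the system is satisfiable, Lemma 3.2 routes all pairs. Suppose instead that it is far from satisfiable. Fix a set $S$ of $\lceil N/10\rceil$ stations. By Proposition 2.2, the expected number of sampled itineraries concentrated on $S$ is at most $N$. There are at most $2^N$ choices of $S$. So with probability at least $1-2^{-5N}$, this number is below $6N$ for every $S$. In that event, Lemma 4.2 bounds the number of pairs that can be connected within length $\beta L$ by
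$$12N=\frac{12k}{3^d}\le C\beta\,\frac{\log^2L}{L}\,k$$
for an absolute constant $C$.

Suppose that a polynomial-time algorithm beats this bound on every instance described in the theorem. Run it on $G$ for its allotted time, and declare the system satisfiable if it returns a valid solution that beats the bound. This procedure accepts every satisfiable system. It accepts a system that is far from satisfiable with probability $o(1)$. Hence NP $\subseteq$ coRP, which implies NP = ZPP. ∎
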